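# Manipulation-Robust Regression Discontinuity Designs under One-Sided Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regression discontinuity design, a continuous density of the running variable implies identification only under an auxiliary assumption. Existing assumptions restrict where manipulators start and where they land. We show that a restriction on preferences suffices: if individuals prefer treatment and manipulate optimally, then a continuous density implies identification at almost every cutoff. The manipulation technology is arbitrary, and the unmanipulated score need not be smooth. The conclusion holds at every cutoff when manipulation adds to a smooth initial score. It also holds at almost every cutoff in generic finite sequential problems, where individuals learn and manipulation affects outcomes.

*Keywords:* regression discontinuity design; manipulation; density test; revealed preference.

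---

A regression discontinuity (RD) study usually answers concerns about manipulation by showing that the density of the running variable does not jump at the cutoff. That answer needs an auxiliary assumption, because sorting in opposite directions can cancel. Ishihara and Sawada (2020, henceforth IS) supply one. Their main theorem says that a continuous density implies identification if the unmanipulated score is locally randomized and manipulation is *one-sided*. Precise manipulation must place units only above the cutoff and take them only from below it.

This is an assumption about behavior, and checking it requires knowing how scores can be manipulated. Researchers often know what individuals want without knowing what they can do. Students who all want to pass may study, cheat, retake the examination, or gamble on a regrade that can lower their score.

In this study, we derive the validity of the density test from *one-sided incentives*. Each individual values treatment positively and chooses optimally from an arbitrary menu of costly score distributions. We prove that the set of cutoffs at which the density is continuous but identification fails has Lebesgue measure zero. Neither assumption of IS is imposed. The set is empty if the menus add increments to a smoothly distributed initial score.

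The idea is to ask how well off a student would be under each hypothetical passing mark. Her maximal payoff falls as the mark rises, so it defines a measure on scores, which we call her *shadow distribution*. This measure does not depend on the actual cutoff. By revealed preference, her chosen distribution has no more mass than the shadow just below the cutoff, and no less just above it. The deviations of different students therefore cannot cancel.

That argument treats potential outcomes as fixed characteristics of a type. A second theorem covers students who choose finitely many actions in sequence, learn from the results, and change their outcomes by acting. There the joint distribution of potential scores, outcomes and information is unrestricted, apart from integrability and a generic absence of ties.

## I. Related literature and contributions

Two lines of work are closest to ours.

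First, several studies ask when the density test confirms the continuity condition of Hahn, Todd and van der Klaauw (2001). Lee (2008) derives both continuity properties from imprecise control of the score. McCrary (2008) proposes monotonic manipulation as the auxiliary assumption, and de Lazzer (n.d.) studies selection in both directions. IS show that monotonicity is insufficient and replace it with one-sided manipulation. Gerard, Rokkanen and Rothe (2020) obtain bounds by assuming that the population consists of a smooth group and a group that is always above the cutoff. Hait (2026) obtains a related implication, with sensitivity bounds, in a two-assessment model with treatment feedback. These sufficient conditions postulate the direction of the distortion, whereas we derive it. Work on how to test continuity, such as Cattaneo, Jansson and Ma (2020) and Bugni, Crippa and Restrepo (2026), is complementary.

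Second, optimizing responses to thresholds are central to the bunching literature (Kleven and Waseem, 2013; Anagol et al., 2024). In RD designs, Okamoto and Ozaki (2026) and Imai, Nishida and Okamoto (2026) study behavioral responses under imprecise control, where continuity is maintained. We allow precise control and ask when continuity follows from the observed density. Our revealed-preference inequality is the comparison behind the envelope theorem for arbitrary choice sets of Milgrom and Segal (2002). To our knowledge, its use to validate the density test is new, as are Theorems 1 and 2.

## II. A general identification condition

Let $R$ be the score, $D=1\{R\ge c\}$ the treatment, and $Y=DY(1)+(1-D)Y(0)$ the outcome. Potential outcomes are integrable. Write $E[Z;A]=E[Z1_A]$, $I_h^-=[c-h,c)$ and $I_h^+=[c,c+h)$, and define

$$
f_R(c_\pm)=\lim_{h\downarrow0}\frac{P(R\in I_h^\pm)}{h},\qquad
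E[Z|R=c_\pm]=\lim_{h\downarrow0}E[Z|R\in I_h^\pm].
$$

These equal the usual one-sided limits when those exist and the limiting densities are positive. The average treatment effect at the cutoff is identified if

$$
E[Y(d)|R=c_-]=E[Y(d)|R=c_+],\qquad d\in\{0,1\}. \tag{1}
$$

We seek conditions under which (1) follows from the null hypothesis of the density test,

$$
0<f_R(c_-)=f_R(c_+)<\infty. \tag{2}
$$

IS write $R=R^*(M)$, where $M\in\{0,1\}$ indicates manipulation. Call a score *locally randomized* if its density and the conditional means of both potential outcomes have equal one-sided limits at $c$. IS assume that $R^*(0)$ is locally randomized and that one of the following holds:

- (i) $R^*(0)<c\le R^*(1)$ almost surely on $\{M=1\}$.
- (ii) $R^*(1)\ge c$ almost surely on $\{M=1\}$, and $R^*(0)$ is locally randomized given $M=0$.
- (iii) $R^*(0)<c$ almost surely on $\{M=1\}$, and $R^*(1)$ is locally randomized given $M=1$.

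We first isolate what these cases share. Let $\theta$ be a random *type* that determines $Y(0)$ and $Y(1)$, and let $\mu_\theta$ be the distribution of $R$ given $\theta$. A *benchmark* is a measurable family of measures $\nu_\theta$ on $\mathbb R$ with uniformly bounded mass. It is *regular at $c$* if two conditions hold. First, for each $g\in\{1,Y(0),Y(1)\}$,

$$
h^{-1}E[g\,\nu_\theta(I_h^-)]\ \text{ and }\ h^{-1}E[g\,\nu_\theta(I_h^+)]\ \text{ have a common finite limit }\varphi_g. \tag{3}
$$

Second, with $T_{d,L}=|Y(d)|1\{|Y(d)|>L\}$,

$$
\lim_{L\to\infty}\limsup_{h\downarrow0}h^{-1}E[T_{d,L}\,\nu_\theta(I_h^-)]=0,\qquad d\in\{0,1\}. \tag{4}
$$

We also use the corresponding tail condition for units just above the cutoff:

$$
\lim_{L\to\infty}\limsup_{h\downarrow0}h^{-1}E[T_{d,L};R\in I_h^+]=0,\qquad d\in\{0,1\}. \tag{5}
$$

Bounded outcomes satisfy both (4) and (5). Under (2), condition (5) also holds if $E[Y(d)^2|R\in I_h^+]$ stays bounded as $h\downarrow0$.

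**Proposition 1.** *Suppose that (5) holds and that some benchmark, regular at $c$, satisfies*

$$
\mu_\theta(I_h^-)\le\nu_\theta(I_h^-),\qquad \nu_\theta(I_h^+)\le\mu_\theta(I_h^+) \tag{6}
$$

*almost surely for every $h>0$. Then (2) implies (1).*

*Proof.* Let $\Delta_h^-=\nu_\theta(I_h^-)-\mu_\theta(I_h^-)$ and $\Delta_h^+=\mu_\theta(I_h^+)-\nu_\theta(I_h^+)$. Both are nonnegative. By (2) and (3), their sum $\Delta_h$ satisfies

$$
h^{-1}E[\Delta_h]\to f_R(c_+)-f_R(c_-)=0.
$$

Since $\Delta_h\le\nu_\theta(I_h^-)+\mu_\theta(I_h^+)$,

$$
E[|Y(d)|\Delta_h]\le L\,E[\Delta_h]+E[T_{d,L}\,\nu_\theta(I_h^-)]+E[T_{d,L};R\in I_h^+].
$$

Divide by $h$, let $h\downarrow0$, and then let $L\to\infty$. By (4) and (5), $E[|Y(d)|\Delta_h]=o(h)$. Hence $h^{-1}E[g;R\in I_h^\pm]\to\varphi_g$ for $g=1$ and $g=Y(d)$. In particular $\varphi_1>0$, and both sides of (1) equal $\varphi_{Y(d)}/\varphi_1$. ∎

Appendix C shows that cases (i)–(iii), and their mixtures, correspond to particular benchmarks. The difficulty is to find a benchmark when behavior is unknown.

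**Example 1.** Students may retake an examination, and the last score counts. Everyone wants to pass. Some who have passed retake it for a better grade, and some who retake it fail. Manipulators then start on both sides of the cutoff and land on both sides, so each of (i)–(iii) fails. To use the mixture version in IS, the researcher must divide the students into suitable latent groups and justify local randomization within each. The results below require no such division.

## III. Manipulation-robust RD designs under one-sided incentives

Consider the bribed teacher of IS. She earns $\beta>0$ if a student passes and pays $\kappa$ per point by which she changes the score. If the passing mark were $t$, her maximal payoff divided by $\beta$ would be

$$
\max\{0,\ 1-(\kappa/\beta)(t-R^*(0))_+\}.
$$

As a function of $t$, this is the survival function of the uniform distribution on $[R^*(0),R^*(0)+\beta/\kappa]$. She never chooses that distribution, but it serves as a benchmark, and it does not depend on the actual cutoff. The same construction works for any technology.

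**Assumption 1 (One-sided incentives).** Type $\theta$ has a nonempty menu $\mathcal A(\theta)$ of plans. Plan $a$ yields a score distribution $\mu_{\theta,a}$ and the payoff

$$
\beta(\theta)\,\mu_{\theta,a}([c,\infty))-K(\theta,a),
$$

where $\beta(\theta)>0$ and $K(\theta,\cdot)$ is real-valued and bounded below. The distribution of types, potential outcomes, menus, score distributions, stakes $\beta$ and costs $K$ do not depend on $c$. Given $\theta$, the score is drawn from a payoff-maximizing plan or a mixture of such plans.

A plan can be an entire contingent strategy. The net cost $K$ can include the direct value of the score and penalties at other thresholds. A unit that cannot manipulate has a single plan. Individuals need not know their potential outcomes, provided that, given what they know, those outcomes are independent of the score under each plan.

Define

$$
V_\theta(t)=\sup_{a\in\mathcal A(\theta)}\{\mu_{\theta,a}([t,\infty))-K(\theta,a)/\beta(\theta)\}. \tag{7}
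$$

This function is finite and nonincreasing, and it falls by at most one over the real line. The *shadow distribution* is the measure given by $\nu_\theta((s,t])=V_\theta(s+)-V_\theta(t+)$. Its mass is at most one. Let $\mathcal C$ be the set of cutoffs at which this benchmark is regular. The set $\mathcal C$ depends only on the primitives, and not on which optimal plans are chosen.

The next assumption is used only in the last part of Theorem 1.

**Assumption 2 (Increments to a smooth score).** The type includes an initial score $R^*(0)$ and a component $\eta$. Menus, stakes and costs depend on the type only through $\eta$. Under plan $a$ the score is $R^*(0)+\xi$, where the distribution of $\xi$ given $\theta$ depends only on $(\eta,a)$. The conditional density $p(x|\eta)$ of $R^*(0)$ and the means $E[Y(d)|R^*(0)=x,\eta]$ are continuous in $x$. For some integrable $H(\eta)$ and all $x$ and $d$,

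$$
p(x|\eta)\{1+E[Y(d)^2|R^*(0)=x,\eta]\}\le H(\eta).
$$

Individuals may still know their initial scores exactly and control their final scores exactly.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) At every $c\in\mathcal C$, and for all optimal choices satisfying the tail condition (5), condition (2) implies (1).*

*(b) The complement of $\mathcal C$ has Lebesgue measure zero.*

*(c) Under Assumption 2, $\mathcal C=\mathbb R$.*

*Proof.* See Appendix A. ∎

Some exceptional set is unavoidable without smoothness. If nobody can manipulate, $R$ is uniform on $(-1,1)$ and $Y(d)=1\{R\ge0\}$, then the implication fails at $c=0$.

The argument also limits the imbalance when the density jumps or when some individuals violate Assumption 1.

**Corollary 1.** *Let Assumption 1 hold for the types in a fixed measurable set $\Theta_1$, and let the other types behave arbitrarily. Let $Z$ be a function of the type with values in $[0,1]$. For almost every $c$, the following holds. If $f_R(c_\pm)\in(0,\infty)$ and $E[Z|R=c_\pm]$ exist, and $\limsup_{h\downarrow0}P(\theta\notin\Theta_1|R\in I_h^-)\le\pi$, then $\rho=f_R(c_-)/f_R(c_+)$ satisfies $(1-\pi)\rho\le1$, and*

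$$
\big|E[Z|R=c_+]-E[Z|R=c_-]\big|\le1-(1-\pi)\min\{\rho,1\}. \tag{8}
$$

With $\pi=0$ and $\rho=1$, this gives the null hypothesis of the covariate balance test. Example 2 below attains (8) for every $\rho\le1$ and $\pi<1$.

**Remark 1.** When everyone satisfies Assumption 1, the proof of Corollary 1 gives $\rho E[g|R=c_-]\le E[g|R=c_+]$ whenever the limits exist. This holds at almost every cutoff, simultaneously for any countable family of bounded functions $g\ge0$ of the type. For bounded outcomes, the choice $g=(Y(1)-y)_+$ gives

$$
E[Y(1)|R=c_-]\le\inf_{y\in\mathbb Q}\{y+\rho^{-1}E[(Y-y)_+|R=c_+]\}.
$$

The right side is the mean of the top fraction $\rho$ of outcomes just above the cutoff. The lower bound is symmetric. Thus the sharp-design trimming bounds of Gerard, Rokkanen and Rothe (2020) also follow from incentives, as bounds on the effect for units just below the cutoff.

**Remark 2.** Optimization implies nothing beyond (6). Suppose that probability measures $\mu_\theta$ and $\nu_\theta$ satisfy (6) for all $h$. Set $\beta=1$, offer $\nu_\theta$ at no cost, and offer $\mu_\theta$ at the cost $\mu_\theta([c,\infty))-\nu_\theta([c,\infty))$. Then $V_\theta(t)=\nu_\theta([t,\infty))$ for all $t$, and $\mu_\theta$ is optimal at $c$.

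Assumption 1 does not allow a retaken score to reveal ability that the student did not know she had. Nor does it allow retaking to change her outcomes. We now allow both, using potential scores as in IS.

**Assumption 3 (Sequential manipulation).** Actions form a finite rooted tree. Each leaf $m$ has a potential score $R^*(m)$, integrable potential outcomes $Y(d,m)$, and an integrable cost $K(m)$. Costs are measured in units of a positive stake known at the root. At a nonterminal node $v$ the individual has information $\mathcal F_v$, which increases along paths. None of these objects depends on $c$. For leaves $m$, and for the children $w$ of each node $v$, define

$$
V_m(t)=1\{R^*(m)\ge t\}-K(m),\qquad Q_w(t)=E[V_w(t)|\mathcal F_v],\qquad V_v(t)=\max_wQ_w(t).
$$

At each node reached, the individual chooses a child maximizing $Q_w(c)$. With $M$ the final leaf, $R=R^*(M)$ and $Y(d)=Y(d,M)$.

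We use versions of the random functions $Q_w$ that are nonincreasing and left-continuous.

**Assumption 4 (No ties).** For every leaf $m$ and every nonterminal node $v$ on the path to $m$, each of $Q_w(R^*(m))$ and $Q_w(R^*(m)+)$ almost surely has a unique maximizer among the children $w$ of $v$.

This assumption is generic. If a fixed fee is attached to each action, it holds for Lebesgue-almost every vector of fees (Appendix B).

**Theorem 2.** *Under Assumptions 3 and 4, there is a Lebesgue-null set of cutoffs outside which the following holds for all optimal choices. The limits $f_R(c_\pm)$ exist and are finite, $f_R(c_-)\le f_R(c_+)$, and (2) implies (1).*

*Proof.* See Appendix B. ∎

Theorem 2 needs no tail condition. With two leaves it concerns the model $R=R^*(M)$ of IS, with optimal choice of $M$ in place of both of their assumptions.

## IV. Discussion for empirical practice

### A. Arguing for identification from incentives

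Applied arguments are often about incentives. In the class-size design, IS follow Angrist et al. (2019) in observing that schools gain from crossing the enrollment threshold. For a continuous score, Theorems 1 and 2 turn reasoning of this kind into a proof, without requiring the researcher to know the methods of manipulation.

The researcher must still defend the decision model. Each score should be influenced by one decision maker who has correct beliefs and prefers treatment. If everyone prefers to avoid treatment, the proof of Theorem 1 applies to the reflected score. The cutoff should also not be a special point of the environment, such as the threshold of another program. Theorem 1(c) gives conditions under which no cutoff is special. If a minority may dislike treatment or make mistakes, Corollary 1 converts a bound on their share into a bound on the imbalance.

### B. Illustrations of failures

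The first example shows that the common sign of the stakes is necessary.

**Example 2.** Let $R^*(0)$ be uniform on $(-2,2)$ and let $c\in(-1,1)$. There are three groups, independent of $R^*(0)$:

- A share $s_1$ has $\beta>0$ and can add one point at cost $\beta/2$.
- A share $s_2\le s_1$ has $\beta<0$ and can subtract one point at cost $|\beta|/2$.
- The remaining share $s_0>0$ cannot move.

Let $Y(0)=Y(1)$ indicate the first group. Its members move exactly when $R^*(0)\in[c-1,c)$, and members of the second group move exactly when $R^*(0)\in[c,c+1)$. Therefore

$$
\rho=\frac{s_0+2s_2}{s_0+2s_1},\qquad \pi=\frac{2s_2}{s_0+2s_2},
$$

and the mean outcome jumps by $2s_1/(s_0+2s_1)=1-(1-\pi)\rho$. This attains (8). If $s_1=s_2>0$, the score is exactly uniform, yet identification fails at every cutoff in $(-1,1)$.

The second example shows that the arbitrary menus of Theorem 1 cannot be combined with the arbitrary outcomes of Theorem 2.

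**Example 3.** A student with stake one chooses effort $a\ge0$ at cost $a$ and scores $R=a+\varepsilon$. The shock $\varepsilon$ is unknown to her and has density $2x$ on $(0,1)$. Let $Y(0)=Y(1)=1\{\varepsilon\ge1/2\}$, and fix $c\in(1/2,1)$. With $x=c-a$, her payoff is $1-x^2+x-c$ for $x\in[0,c]$ and $1+x-c$ for $x<0$. She therefore chooses $a=c-1/2$. The density is continuous at $c$, but $Y(d)=1\{R\ge c\}$.

Ties can also defeat Theorem 2. Suppose that two free actions leave a known uniform score unchanged and give different outcomes. It is then optimal to choose one action above the cutoff and the other below it.

## V. Conclusion

Section II reduced one-sided manipulation to a comparison with a regular benchmark. Section III showed that optimizing individuals who prefer treatment generate such a benchmark at almost every cutoff, whatever their technology. It also established the validity of the density test under sequential choice with learning. Section IV showed why the restrictions on stakes, menus and ties cannot simply be removed.

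The results have limits. They concern population quantities, so a test that fails to reject does not establish (2). They do not cover games among several manipulators of one score, as in union elections, and they cover mistaken beliefs only through Corollary 1. Theorem 2 is proved only for finite trees and for almost every cutoff.

## Appendix A. Regularity conditions and proofs

We assume that the value functions in (7) are measurable in the type, and under Assumption 2 in $(R^*(0),\eta)$. The shadow distributions are then measurable families of measures.

We use Lebesgue's differentiation theorem in the following form. For a finite signed measure $\lambda$ on $\mathbb R$ and almost every $c$, both ratios $\lambda(I_h^\pm)/h$ converge to the same finite number $\lambda'(c)$. The function $\lambda'$ is the density of the absolutely continuous part of $\lambda$. Consequently, for finite nonnegative measures,

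$$
\tau_1\ge\tau_2\ge\cdots\ \text{ and }\ \tau_n(\mathbb R)\to0\quad\Longrightarrow\quad\tau_n'(c)\downarrow0\ \text{ for almost every }c, \tag{9}
$$

because the derivatives decrease and $\int\tau_n'\le\tau_n(\mathbb R)$.

*Proof of Theorem 1.* (a) Let $a$ be optimal for $\theta$ at $c$. The plan remains available at the marks $c-h$ and $c+h$, so

$$
V_\theta(c-h)\ge V_\theta(c)+\mu_{\theta,a}(I_h^-),\qquad V_\theta(c+h)\ge V_\theta(c)-\mu_{\theta,a}(I_h^+).
$$

These inequalities are preserved by mixing optimal plans. Since $V_\theta$ is nonincreasing,

$$
\begin{aligned}
\mu_\theta(I_h^-)&\le V_\theta(c-h)-V_\theta(c)\le\nu_\theta([c-h,c]),\\
\mu_\theta(I_h^+)&\ge V_\theta(c)-V_\theta(c+h)\ge\nu_\theta((c,c+h)).
\end{aligned} \tag{10}
$$

For $c\in\mathcal C$, condition (3) gives $E[\nu_\theta(\{c\})]\le E[\nu_\theta(I_h^+)]\to0$. Hence $\nu_\theta(\{c\})=0$ almost surely, and (10) becomes (6). Proposition 1 applies.

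(b) For an integrable function $g$ of the type, let $\lambda_g(B)=E[g\,\nu_\theta(B)]$. This finite signed measure does not depend on the cutoff. Differentiating it for $g\in\{1,Y(0),Y(1)\}$ gives (3) at almost every $c$. For $g=T_{d,L}$ with $L=1,2,\dots$, the measures $\lambda_g$ decrease in $L$ and have mass at most $E[T_{d,L}]\to0$. Thus (9) gives (4) at almost every $c$.

(c) Under Assumption 2, $V_\theta(t)=\tilde V_\eta(t-R^*(0))$ for a function $\tilde V_\eta$ depending only on $\eta$. So $\nu_\theta$ is the translate by $R^*(0)$ of a measure $\tilde\nu_\eta$ of mass at most one. By Fubini's theorem, $\lambda_g$ has the density

$$
s\mapsto E\left[\int E[g|R^*(0)=s-z,\eta]\;p(s-z|\eta)\,\tilde\nu_\eta(dz)\right].
$$

For $g=1$ and $g=Y(d)$, the integrand is continuous in $s$ and bounded in absolute value by $H(\eta)$. The density is continuous by dominated convergence, so (3) holds everywhere. For $g=T_{d,L}\le Y(d)^2/L$, the density is at most $E[H(\eta)]/L$, so (4) holds everywhere. ∎

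*Proof of Corollary 1.* Set $\nu_\theta=0$ outside $\Theta_1$. Take any $c$ at which $\lambda_g$ is differentiable for $g\in\{1,Z,1-Z\}$. As above, (6) holds almost surely on $\Theta_1$. For these $g$,

$$
E[g;R\in I_h^+]\ge\lambda_g(I_h^+)=\lambda_g(I_h^-)+o(h)\ge E[g;\theta\in\Theta_1,R\in I_h^-]+o(h).
$$

Choose a sequence $h\downarrow0$ along which each $E[g1\{\theta\in\Theta_1\}|R\in I_h^-]$ has a limit $b_g$. Then

$$
E[g|R=c_+]\ge\rho b_g,\qquad E[g|R=c_-]\ge b_g,\qquad b_Z+b_{1-Z}=b_1\ge1-\pi.
$$

Taking $g=1$ gives $(1-\pi)\rho\le1$. With $\bar\rho=\min\{\rho,1\}$, both means of $Z$ lie in $[\bar\rho b_Z,\,1-\bar\rho b_{1-Z}]$. This interval has length at most $1-(1-\pi)\bar\rho$. ∎

## Appendix B. Sequential case

We begin with a deterministic lemma. Its second step is a known locality property of functions of bounded variation (Ambrosio, Fusco and Pallara, 2000, Chapter 3), which we prove directly. For a bounded, nonincreasing, left-continuous function $F$, let $-dF$ denote the measure that gives $[s,t)$ the mass $F(s)-F(t)$.

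**Lemma 1.** *Let $Q_1,\dots,Q_k$ be bounded, nonincreasing and left-continuous. Put $V=\max_wQ_w$, $q_w=-dQ_w$ and $\nu=-dV$. Let $w^+(t)$ and $w^-(t)$ be the smallest maximizers of $Q_w(t)$ and $Q_w(t+)$, respectively. Then*

$$
\sum_w1\{w^\pm(t)=w\}\,q_w(dt)=\nu(dt)\pm e^\pm(dt),
$$

*where $e^\pm$ are nonnegative, purely atomic measures with*

$$
e^+(\{t\})=V(t+)-Q_{w^+(t)}(t+),\qquad e^-(\{t\})=V(t)-Q_{w^-(t)}(t).
$$

*Proof.* On singletons, the identities follow from $\nu(\{t\})=V(t)-V(t+)$ and

$$
q_{w^+(t)}(\{t\})=V(t)-Q_{w^+(t)}(t+),\qquad q_{w^-(t)}(\{t\})=Q_{w^-(t)}(t)-V(t+).
$$

Let $J$ be the countable set where some $Q_w$ jumps. It remains to show that $\nu=q_w$ on Borel subsets of $S_w=\{V=Q_w\}\setminus J$.

If $s\le t$ both lie in $S_w$, then $(\nu-q_w)([s,t])=0$. Let $C\subset S_w$ be compact, and let $U_n$ be the union over integers $j$ of the convex hulls of $C\cap[j2^{-n},(j+1)2^{-n}]$. This is a finite disjoint union of closed intervals with endpoints in $C$, so $(\nu-q_w)(U_n)=0$. Since $1_{U_n}\to1_C$ pointwise, $(\nu-q_w)(C)=0$. Inner regularity extends the equality to Borel subsets of $S_w$. ∎

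*Proof of Theorem 2.*

**Step 1: notation.** Construct the $Q_w$ by backward induction. Choose versions of the conditional expectations at rational $t$ that are nonincreasing and fall by at most one. Define $Q_w(t)$ as their limit along rationals increasing to $t$. Conditional dominated convergence and the left-continuity of $V_w$ show that this is a version of $E[V_w(t)|\mathcal F_v]$.

Put $\nu_v=-dV_v$ and $q_w=-dQ_w$. At a leaf, $\nu_m$ is the point mass at $R^*(m)$. If $w$ is a child of $v$ and $\psi\ge0$ is $\mathcal F_v\otimes\mathcal B(\mathbb R)$-measurable, then

$$
E\int\psi\,d\nu_w=E\int\psi\,dq_w. \tag{11}
$$

This holds for $\psi=1_A1_{[s,t)}$ with $A\in\mathcal F_v$ by the definition of $Q_w$, and in general by a monotone class argument.

Order the children of each node $v$, and let $w_v^\pm$ and $e_v^\pm$ be as in Lemma 1. The rule $w^+(t)$ is optimal when a score of $t$ just passes. The rule $w^-(t)$ is optimal when it just fails. Let $\chi_v^\pm(t)$ indicate that the rule $w^\pm(t)$ reaches $v$. Thus $\chi^\pm=1$ at the root, and

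$$
\chi_w^\pm(t)=\chi_v^\pm(t)1\{w_v^\pm(t)=w\}
$$

is $\mathcal F_v\otimes\mathcal B(\mathbb R)$-measurable.

Let $Z=(Z_m)$ be one of the three families $Z_m=1$, $Z_m=Y(0,m)$ and $Z_m=Y(1,m)$. Define finite signed measures, which do not depend on $c$, by

$$
\lambda_Z^\pm(B)=\sum_mE[Z_m\,\chi_m^\pm(R^*(m));R^*(m)\in B].
$$

**Step 2: the one-sided limits.** We show that, outside a null set of cutoffs,

$$
h^{-1}E[Z_M;R\in I_h^\pm]\to(\lambda_Z^\pm)'(c). \tag{12}
$$

Fix $m$ and write $r=R^*(m)$. Let $\gamma$ be the smallest gap between the best and second-best values in the comparisons of Assumption 4 for this leaf. It is almost surely positive. Let $\Omega_{m,n}$ be the event that

$$
Q_w(r-1/n)-Q_w(r)<\gamma\quad\text{and}\quad Q_w(r+)-Q_w(r+1/n)<\gamma
$$

for every child $w$ of every node on the path to $m$. These events increase in $n$ to an event of probability one.

On $\Omega_{m,n}$, the unique optimal choice at each such node is $w_v^+(r)$ if $c\in[r-1/n,r]$, and is $w_v^-(r)$ if $c\in(r,r+1/n]$. For $h\le1/n$, it follows that $1\{M=m\}=\chi_m^\pm(r)$ on $\Omega_{m,n}\cap\{r\in I_h^\pm\}$. Therefore

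$$
\big|E[Z_M;R\in I_h^\pm]-\lambda_Z^\pm(I_h^\pm)\big|\le\tau_n(I_h^\pm),
\qquad
\tau_n(B)=\sum_mE[|Z_m|;\Omega_{m,n}^c,R^*(m)\in B].
$$

The measures $\tau_n$ do not depend on the cutoff and satisfy the hypotheses of (9). Divide by $h$, let $h\downarrow0$, and then let $n\to\infty$. This proves (12), with a null set that does not depend on the optimal choices made.

**Step 3: the sign of the jump.** Fix a Borel set $B$ and a nonterminal node $v$. By (11) and Lemma 1,

$$
\sum_{w\text{ child of }v}E\int_B\chi_w^\pm\,d\nu_w
=E\int_B\chi_v^\pm\,d\nu_v\pm E\int_B\chi_v^\pm\,de_v^\pm.
$$

Sum over nonterminal nodes. The terms for intermediate nodes cancel, leaving

$$
\lambda_1^\pm(B)=E[\nu_{\rm root}(B)]\pm\sum_vE\int_B\chi_v^\pm\,de_v^\pm. \tag{13}
$$

Thus $\lambda_1^-\le\lambda_1^+$. By (12), $f_R(c_-)\le f_R(c_+)$ for almost every $c$.

**Step 4: the case of equality.** Suppose that $\lambda_1^+(B)=\lambda_1^-(B)$. By (13), almost surely,

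$$
\int_B\chi_v^+\,de_v^+=0\quad\text{for every nonterminal }v. \tag{14}
$$

Consider a realization satisfying (14) and the uniqueness conditions of Assumption 4. Suppose that $r=R^*(m)\in B$ and $\chi_m^+(r)\ne\chi_m^-(r)$. Then both rules reach some node $v$ on the path to $m$ and choose differently there. Since $w_v^-(r)$ is the unique maximizer of $Q_w(r+)$,

$$
e_v^+(\{r\})=V_v(r+)-Q_{w_v^+(r)}(r+)>0.
$$

As $\chi_v^+(r)=1$, this contradicts (14). Hence $\chi_m^+(R^*(m))=\chi_m^-(R^*(m))$ almost surely on $\{R^*(m)\in B\}$. It follows that $\lambda_Z^+$ and $\lambda_Z^-$ agree on every Borel subset of $B$.

**Step 5: conclusion.** Let $N$ be a Borel null set that contains the exceptions in Steps 2 and 3 and carries the singular parts of $\lambda_1^\pm$. Put

$$
B=\{c\notin N:(\lambda_1^+)'(c)=(\lambda_1^-)'(c)\}.
$$

Then $\lambda_1^+(B)=\lambda_1^-(B)$. By Step 4, $(\lambda_Z^+)'=(\lambda_Z^-)'$ on $B$ outside a further null set $N'$, for all three families $Z$. If $c\notin N\cup N'$ satisfies (2), then $c\in B$ by (12). Dividing (12) for $Z_m=Y(d,m)$ by (12) for $Z_m=1$ gives (1). ∎

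*Genericity of Assumption 4.* Add a fee $\kappa_w$ to the cost of every leaf reached through $w$. Changing $\kappa_w$ shifts $Q_w$ one-for-one and leaves the values of its siblings unchanged. A random variable has at most countably many atoms. So, with the other fees fixed, a tie between $w$ and a sibling at $R^*(m)$ or $R^*(m)+$ has positive probability for at most countably many $\kappa_w$. The values are uniformly Lipschitz in the fees, so the probability of a tie is upper semicontinuous in them, and hence measurable. Fubini's theorem proves the claim.

## Appendix C. Comparison with Ishihara and Sawada

Let $\theta$ contain $M$, both potential scores, both potential outcomes and any group label. Then $\mu_\theta$ is the point mass $\delta_R$. Use the following benchmarks.

| Case | Benchmark $\nu_\theta$ | Local randomization that gives (3) |
|---|---|---|
| (i) | $\delta_{R^*(0)}$ | $R^*(0)$ |
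| (ii) | $(1-M)\delta_{R^*(0)}$ | $R^*(0)$ given $M=0$ |
| (iii) | $\delta_{R^*(0)}+M\delta_{R^*(1)}$ | $R^*(0)$, and $R^*(1)$ given $M=1$ |

When $M=0$, each benchmark equals $\mu_\theta$. When $M=1$, the difference $\mu_\theta-\nu_\theta$ is $\delta_{R^*(1)}-\delta_{R^*(0)}$, $\delta_{R^*(1)}$ and $-\delta_{R^*(0)}$, respectively. In each case it is nonpositive below $c$ and nonnegative on $[c,\infty)$, so (6) holds.

For the mixtures in Theorem 2 of IS, choose the benchmark group by group, using $\delta_R$ for the group whose manipulation is imprecise. Proposition 1 therefore contains both theorems of IS, given the tail conditions (4) and (5).

IS do not state a tail condition, but their theorem also needs one. Let $c=0$ and let $R^*(0)$ be uniform on $(-1,1)$. Given $R^*(0)=r$, let $M=1$ with probability $|r|1\{r<0\}$. Let $R^*(1)$ be independent of $(R^*(0),M)$, with density $2r$ on $(0,1)$. Set

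$$
Y(0)=Y(1)=M/|R^*(0)|+1\{R^*(0)\ge0\}.
$$

Then $E[Y(d)|R^*(0)=r]=1$ on both sides of zero, case (i) holds, and $f_R(0_-)=f_R(0_+)=1/2$. Nevertheless, $E[Y(d)|R=0_-]=0$ and $E[Y(d)|R=0_+]=1$. Condition (4) excludes this example.

## References

Ambrosio, L., N. Fusco and D. Pallara (2000). *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press.

Anagol, S., A. Davids, B. B. Lockwood and T. Ramadorai (2024). "Diffuse Bunching with Frictions: Theory and Estimation." NBER Working Paper 32597.

Angrist, J. D., V. Lavy, J. Leder-Luis and A. Shany (2019). "Maimonides' Rule Redux." *American Economic Review: Insights* 1, 309–324.

Bugni, F. A., F. Crippa and D. Restrepo (2026). "Manipulation Testing in Boundary Discontinuity Designs." arXiv:2609.00350.

Cattaneo, M. D., M. Jansson and X. Ma (2020). "Simple Local Polynomial Density Estimators." *Journal of the American Statistical Association* 115, 1449–1455.

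de Lazzer, J. (n.d.). "Non-monotonic Selection Issues in Regression Discontinuity Designs." Working paper.

Gerard, F., M. Rokkanen and C. Rothe (2020). "Bounds on Treatment Effects in Regression Discontinuity Designs with a Manipulated Running Variable." *Quantitative Economics* 11, 839–870.

Hahn, J., P. Todd and W. van der Klaauw (2001). "Identification and Estimation of Treatment Effects with a Regression-Discontinuity Design." *Econometrica* 69, 201–209.

Hait, S. (2026). "Maximum Scores and Treatment Feedback in Regression Discontinuity Designs." arXiv:2611.20322.

Imai, S., K. Nishida and Y. Okamoto (2026). "Evaluating Threshold Policies in Randomized Threshold Designs: A Cautionary Tale for Regression Discontinuity Designs." arXiv:2610.02938.

Ishihara, T. and M. Sawada (2020). "Manipulation-Robust Regression Discontinuity Designs." arXiv:2009.07551. We follow the revised version formulated with potential running variables.

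Kleven, H. J. and M. Waseem (2013). "Using Notches to Uncover Optimization Frictions and Structural Elasticities: Theory and Evidence from Pakistan." *Quarterly Journal of Economics* 128, 669–723.

Lee, D. S. (2008). "Randomized Experiments from Non-random Selection in U.S. House Elections." *Journal of Econometrics* 142, 675–697.

McCrary, J. (2008). "Manipulation of the Running Variable in the Regression Discontinuity Design: A Density Test." *Journal of Econometrics* 142, 698–714.

Milgrom, P. and I. Segal (2002). "Envelope Theorems for Arbitrary Choice Sets." *Econometrica* 70, 583–601.

Okamoto, Y. and Y. Ozaki (2026). "On Extrapolation of Treatment Effects in Multiple-Cutoff Regression Discontinuity Designs." RIEB Discussion Paper DP2026-20.
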